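# iPolicy with Growing Staleness: Convergence Threshold and Error Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how rarely the iPolicy feedback motion planner may update its samples. Zhao, Jha, Wang and Zhu proved convergence of its value estimates outside a set of small measure, for a constant staleness threshold and unbounded recursion depths. We consider compact free and goal regions and Lipschitz dynamics with convex velocity sets. For regularly behaved staleness thresholds $P_k$, depths $m_k$ and time steps $\epsilon_k$, we prove that on every nontrivial problem the estimates converge almost surely at all states if and only if $\sum_k m_k\epsilon_k/(P_k+1)=\infty$. We also give finite-sample bounds that need no controllability. With suitable parameters, $k$ samples in $\mathbb R^n$ and $O(k^{1+1/(2n)})$ Bellman backups give a uniform error of exact order $(\log k/k)^{1/(2n)}$ for fully actuated robots in Lipschitz domains, over the states that can reach the goal. For driftless step-two nonholonomic robots in $C^2$ domains the error is $O((\log k/k)^{1/(4n)})$, and an example attains this order.

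## I. Introduction

A feedback motion planner has to tell a robot what to do from every state. For time-optimal motion among obstacles, its central task is to approximate the minimal traveling time to the goal, a function that may be discontinuous and infinite. The iPolicy algorithm of Zhao, Jha, Wang and Zhu [1] does this incrementally. Each iteration adds one random sample, refines a set-valued discretization of the dynamics [2], and recomputes the values that have become stale.

The main result of [1], Theorem V.1 there, gives almost sure convergence outside an exceptional set of small measure, with no rate. Every sample must be updated once in $P+1$ iterations for a constant $P$, so $k$ iterations take on the order of $k^2$ updates. Moreover, a fixed fraction of the iterations must use a recursion depth of order at least $1/\epsilon_k$, where $\epsilon_k\to0$ is the time step. We ask how much of this work is needed and what accuracy it buys.

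**Contributions.** We keep the discretization of [1] and its assumptions on the system, and let the staleness threshold $P_k$ grow.

1. We prove finite-sample bounds for general update schedules. They give convergence at every state under a condition much weaker than that of [1] (Theorem V.1).
2. For the update rule of iPolicy, with $P_k$ nondecreasing and of sublinear power growth and $m_k\epsilon_k$ nonincreasing up to a constant, convergence at every state holds exactly when $\sum_k m_k\epsilon_k/(P_k+1)$ diverges (Theorem V.2). Necessity holds on every problem in which some state outside the goal can reach it.
3. Let $d_k$ be the spatial resolution and $\delta_k=\epsilon_k+d_k/\epsilon_k$. For sufficiently frequent updates and regularly decreasing $\delta_k$, the uniform error is at least of order $\delta_k$ on every such problem. It is $O(\delta_k^\alpha)$ in a Lipschitz domain where the robot is locally controllable with Hölder exponent $\alpha$ (Theorem V.3). For $\alpha=1$, Corollary V.1 shows how the rate deteriorates as staleness approaches the threshold.

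The proofs use no contraction argument. They trace a stored value back through the updates that produced it.

**Organization.** Section II reviews earlier work. Sections III and IV fix the notation and the problem. Section V states the algorithm and the results, which are proved in Section VI. Section VII treats examples, and Section VIII concludes. The Appendix contains the continuous-time lemmas.

## II. Related Work

The discretization and the convergence of its exact fixed points are due to Cardaliaguet, Quincampoix and Saint-Pierre [2]. Zhao and Zhu [3] obtain convergence at every state for synchronous iterations on nested grids, under a window condition like that of [1]. For the related iGame algorithm, Mueller, Zhu, Karaman and Frazzoli [4] state pointwise convergence with depth one. Their staleness is bounded, and samples that skip a backup still take a minimum over their neighbors. These are the closest precedents for Theorem V.1(b). They give neither a necessary condition on the schedule nor an explicit rate. The iMDP algorithm [5] updates a vanishing fraction of its samples per iteration, but concerns discounted control of diffusions. Guarantees for trajectory planners, from [6] to the finite-sample bounds of [7], concern a given initial state and trajectories with some form of clearance.

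Dividing an asynchronous computation into sweeps is classical [8]. Rates under unbounded delays are known for a fixed contraction [9], and tracking bounds are known for time-varying contractions with bounded delays [10]. In our setting the state set grows and the contraction factor tends to one.

Errors of the form $\epsilon+d/\epsilon$ are familiar from Euler schemes on grids [11]. State constraints are treated in [12], and semi-Lagrangian estimates for regular minimum time problems appear in [13]. Our Appendix follows the idea of repairing nearly feasible trajectories, which goes back to Soner [14]. Colombo, Khalil and Rampazzo [15] obtain square-root estimates under a bracket condition and further boundary hypotheses. The geometric fact behind our nonholonomic rate is due to Monti and Morbidelli [16] in step-two groups. We prove the versions that we need.

## III. Notations and Notions

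Let $\mathcal B$ be the closed Euclidean unit ball of $\mathbb R^n$, let $\mu$ be Lebesgue measure, and put $C_n=\mu(\mathcal B)$. Sums of sets are Minkowski sums. A set $V$ is an *$r$-net* of $K$ if $K\subseteq V+r\mathcal B$. An empty minimum or infimum is $+\infty$.

The letters $c,C$ denote positive deterministic constants that may change from line to line. We write $a_k\asymp b_k$ if $cb_k\le a_k\le Cb_k$ for all large $k$. A compact set is a *Lipschitz domain* if, near each boundary point and in suitable orthonormal coordinates, it is the epigraph of a Lipschitz function.

## IV. Problem Formulation

The robot obeys $\dot y=f(y,u)$ with $u\in\mathcal U$. It must stay in the free region $K$ and reach the goal region $G$.

**Assumption IV.1.**

- **(A1)** $K$, $G$ and $\mathcal U$ are nonempty and compact.
- **(A2)** $f:\mathbb R^n\times\mathcal U\to\mathbb R^n$ is continuous, bounded by $M>0$, and $l$-Lipschitz in the state.
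- **(A3)** $f(x,\mathcal U)$ is convex for every $x\in K$.

This is the setting of [1], with two conventions made explicit. The regions are closed, as [2] requires. Also, $f$ is defined outside $K$, where the algorithm evaluates it.

A *path* is an absolutely continuous $y:[0,\tau]\to\mathbb R^n$ together with a measurable control $u$. Its *defect* is the essential supremum of $\|\dot y-f(y,u)\|$. A *trajectory* is a path of defect zero. For $x\in K$ we define three infima of durations:

- $T^*(x)$, over trajectories in $K$ from $x$ to $G$;
- $Q_r(x)$, over paths in $K$ from $x$ to $G$ with defect at most $r$;
- $R_r(x)$, over paths in $K+r\mathcal B$ from $x+r\mathcal B$ to $G+r\mathcal B$ with defect at most $r$.

Thus $R_r\le Q_r\le T^*$. One may view $Q_r$ as the traveling time with a favorable wind of strength $r$. The function to be approximated is $T^*$, or equivalently its Kruzhkov transform $\Theta^*=1-e^{-T^*}$.

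The problem is *nontrivial* if $0<T^*(x)<\infty$ for some $x\in K$. For $0<\alpha\le1$, the robot is *$\alpha$-controllable in $K$* if there are $C,r_0>0$ such that any $x\in K$ can be steered within $K$ to any $x'\in K\cap(x+r_0\mathcal B)$ in time at most $C\|x-x'\|^\alpha$.

## V. The iPolicy Algorithm with Growing Staleness

### A. Algorithm statement

Fix positive resolutions $d_k,\epsilon_k$ and integer depths $m_k\ge1$. Put

$$
\omega_k=d_k/\epsilon_k,\qquad \delta_k=\epsilon_k+\omega_k,\qquad \kappa_k=\epsilon_k-d_k,\qquad \lambda_k=m_k\epsilon_k .
$$

The following conditions are implied by Assumption V.1 of [1].

**Assumption V.1.**

- **(A4)** $\liminf_k C_n k d_k^n/\log k>\mu(K)$.
- **(A5)** $\epsilon_k$ and $\omega_k$ are nonincreasing and tend to zero, and $\omega_1<1$.

In particular, $d_k$ and $\delta_k$ are nonincreasing.

We describe iPolicy in units of time, before the Kruzhkov transform. It starts from a finite set $V_0$ with values $W_0=0$. Iteration $k\ge1$ draws an independent uniform sample $x_k$ from $K+d_k\mathcal B$ and sets $V_k=V_{k-1}\cup\{x_k\}$. The active vertices, the inflated goal and the one-hop neighbors are

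$$
\begin{aligned}
A_k&=V_k\cap(K+d_k\mathcal B), & G_k&=G+(M\epsilon_k+d_k)\mathcal B,\\
F_k(v)&=A_k\cap\big(v+\epsilon_kf(v,\mathcal U)+\rho_k\mathcal B\big), & \rho_k&=2d_k+l\epsilon_k(d_k+M\epsilon_k).
\end{aligned}
$$

The Bellman operator on $A_k$ is

$$
(\mathcal T_kW)(v)=\begin{cases}W(v),&v\in G_k,\\ \kappa_k+\min_{v'\in F_k(v)}W(v'),&v\notin G_k.\end{cases}
$$

One evaluation at one vertex is a *backup*.

Let $\hat W_k$ extend $W_{k-1}$ by $\hat W_k(x_k)=0$ if $x_k\in G_k$, and by $\hat W_k(x_k)=\infty$ otherwise. The iteration selects a set $S_k\subseteq A_k$ containing $x_k$ and stores

$$
W_k=\mathcal T_k^{m_k}\hat W_k\ \text{ on }S_k,\qquad W_k=\hat W_k\ \text{ on }V_k\setminus S_k. \tag{1}
$$

This is the recursion analyzed in [1, Section VI-C]: intermediate values of `BackProp` are temporary, and all updates in an iteration read the same table. The estimate at $x\in K$ is

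$$
T_k(x)=\min\{W_k(v):v\in V_k\cap(x+d_k\mathcal B)\}.
$$

The *stamp* $\operatorname{st}_k(v)$ is the last $j\le k$ with $v\in S_j$, or $0$ if there is none. The sets $S_k$ may depend on the samples and on the values. We only require a fixed sequence $0=k_0<k_1<\cdots$ such that every vertex of $A_{k_i}$ is updated during the *sweep* $(k_{i-1},k_i]$. Define the *horizon*

$$
H(s,k)=\sum_{i:\ s\le k_{i-1},\ k_i\le k}\ \min_{k_{i-1}<j\le k_i}m_j\kappa_j .
$$

The *counter rule* with integer thresholds $P_k\ge0$ takes $S_1=A_1$ and, for $k\ge2$,

$$
S_k=\{x_k\}\cup\{v\in A_k\cap V_{k-1}:\operatorname{st}_{k-1}(v)<k-P_k\}.
$$

For constant $P_k=P$ it is the rule of [1].

### B. Performance guarantee

Assumptions IV.1 and V.1 are in force throughout the rest of the paper.

**Theorem V.1.** *There are constants $C,c>0$ and $\gamma\in(0,1/2)$, independent of $V_0$ and of the schedule, with the following properties.*

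*(a) For every $s\ge1$, with probability at least $1-Cs^{-c}$, all $k>s$ and $x\in K$ satisfy*

$$
T_k(x)\ge\min\{R_{C\delta_s}(x),H(s,k)\}, \tag{2}
$$

$$
T_k(x)\le Q_{\gamma\omega_k}(x)\quad\text{whenever }Q_{\gamma\omega_k}(x)<H(s,k). \tag{3}
$$

*(b) If $H(0,\infty)=\infty$, then with probability one $T_k(x)\to T^*(x)$ in $[0,\infty]$ for all $x\in K$. Moreover, $1-e^{-T_k}\to\Theta^*$ uniformly on every compact $D\subseteq K$ such that $\Theta^*|_D$ is continuous.*

**Remark V.1.** Under Assumption V.2 of [1], every sufficiently late run of a fixed number of sweeps adds at least a fixed positive amount to the horizon. Hence $H(s,k)\ge c(k-s)-C$. Part (b) therefore contains the main theorem of [1] and removes its exceptional set.

For the counter rule, the condition in (b) is also necessary when the parameters are regular.

**Assumption V.2.** The counter rule is used, and there are $a\in(0,1)$ and $C$ such that, for all $1\le j\le k$:

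- **(A6)** $P_j+1\le P_k+1\le C(k/j)^a(P_j+1)$;
- **(A7)** $\lambda_k\le C\lambda_j$.

Every constant depth satisfies (A7). Put

$$
\sigma_k=\sum_{j=1}^k\frac{m_j\epsilon_j}{P_j+1}.
$$

**Theorem V.2.** *Suppose Assumption V.2 holds.*

*(a) If $\sigma_\infty=\infty$, the conclusions of Theorem V.1(b) hold.*

*(b) If $\sigma_\infty<\infty$, then with probability one there is a random $t_0>0$ such that*

$$
\limsup_{k\to\infty}T_k(x)<T^*(x)\quad\text{for all }x\text{ with }0<T^*(x)<t_0 .
$$

*With the other parameters fixed, $t_0=\infty$ is valid with probability arbitrarily close to one if $V_0$ is a sufficiently fine net of $K$.*

*Consequently, on a nontrivial problem, convergence to $T^*$ at every state has probability one if $\sigma_\infty=\infty$ and probability zero otherwise.*

We next consider the uniform error

$$
E_k=\sup\{|T_k(x)-T^*(x)|:x\in K,\ T^*(x)<\infty\}.
$$

**Assumption V.3.**

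- **(A8)** For each $t>0$ there is $q\in(0,1)$ with $H(\lceil qk\rceil,k)>t$ for all large $k$.
- **(A9)** $\delta_k\le C\delta_{2k}$ for all $k$.

The schedules of [1] satisfy (A8) by Remark V.1. So does every schedule satisfying Assumption V.2 and $P_k+1=O(k\lambda_k)$, by Lemma VI.5.

**Theorem V.3.** *Suppose Assumption V.3 holds and the problem is nontrivial. With probability one, the following hold for all large $k$.*

*(a) $E_k\ge c\,\delta_k\ge2c\sqrt{d_k}$.*

*(b) If $K$ is a Lipschitz domain, $G\subseteq K$, and the robot is $\alpha$-controllable in $K$, then $E_k\le C\delta_k^\alpha$.*

*(c) If $K$ is a Lipschitz domain, $G\subseteq\operatorname{int}K$, and $\epsilon_k^2=O(d_k)$, then every $x\in\operatorname{int}K$ with $0<T^*(x)<\infty$ satisfies*

$$
Q_{C\delta_k}(x)\le T_k(x)\le Q_{c\delta_k}(x).
$$

*In (c), the constant $C$ and the first valid $k$ may depend on $x$.*

Part (c) needs no controllability. It identifies the error with the time saved by a wind of strength comparable to $\delta_k$.

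**Corollary V.1.** *Let the problem be nontrivial, let $K\supseteq G$ be a Lipschitz domain, and let the robot be $1$-controllable in $K$. Use the counter rule with*

$$
m_k=1,\qquad d_k\asymp(\log k/k)^{1/n},\qquad \epsilon_k\asymp\sqrt{d_k},\qquad P_k\asymp k\epsilon_k(\log k)^\beta,
$$

*where $P_k$ is nondecreasing. Then $\delta_k\asymp(\log k/k)^{1/(2n)}$, and with probability one:*

| Staleness | Error |
|---|---|
| $\beta\le0$ | $E_k\asymp\delta_k$ |
| $0<\beta\le1$ | $E_k\to0$ and $\log(E_k/\delta_k)\asymp(\log k)^\beta$ |
| $\beta>1$ | $\liminf_kE_k>0$ |

*For $\beta=0$, the first $k$ iterations use $O(k/\epsilon_k)=O(k^{1+1/(2n)})$ backups.*

## VI. Analysis

We first represent each stored value as the cost of a chain of hops made at decreasing iteration numbers. We then compare these chains with paths. Finally, we show that the counter rule leaves old values near every state, which yields the converse results.

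### A. Preliminaries

The first lemma is a covering estimate that tolerates the deletion of a small fraction of the samples. It fixes the constant $\gamma$.

**Lemma VI.1.** *There are $\gamma\in(0,1/2)$ and $c>0$ with the following property. Let $b$ be a large integer and let $J\subseteq\{1,\dots,b\}$ be deterministic, with $|J|\ge(1-\gamma)b$. With probability at least $1-b^{-c}$, the set $\{x_i:i\in J\}$ is a $(1-\gamma)d_k$-net of $K$ for every $k\le(1+\gamma)b$.*

*Proof.* Choose $\mu(K)<\bar\mu<\Lambda<\liminf C_nkd_k^n/\log k$. Then choose $\gamma$ so small that

$$
\chi=\frac{(1-\gamma)(1-2\gamma)^n\Lambda}{(1+\gamma)\bar\mu}>1 .
$$

Let $k'=\lfloor(1+\gamma)b\rfloor$ and $r=(\Lambda\log k'/(C_nk'))^{1/n}$. For large $b$ we have $r\le d_k$ for all $k\le k'$.

Take a $\gamma r$-net of $K$ consisting of $O(r^{-n})=O(b)$ points of $K$. The ball of radius $(1-2\gamma)r$ about a net point lies in $K+d_i\mathcal B$ for all $i\le b$. Since $K$ is compact, $\mu(K+d_i\mathcal B)\le\bar\mu$ for all but finitely many $i$. The samples indexed by $J$ therefore miss this ball with probability at most

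$$
\exp\big(-(|J|-O(1))\,C_n(1-2\gamma)^nr^n/\bar\mu\big)\le b^{-\chi+o(1)} .
$$

If no ball is missed, the samples form a $(1-\gamma)r$-net. A union bound proves the lemma with $c=(\chi-1)/2$. ∎

Call iteration $k$ *covered* if $V_{k-1}$ is a $(1-\gamma)d_k$-net of $K$. As is usual for random geometric graphs [17], we pass to a geometric subsequence $b_p=\lceil(1+\gamma/3)^p\rceil$. For large $p$ we have $b_{p+2}\le(1+\gamma)b_p$, so Lemma VI.1 with $b=b_p$ handles all $k\in(b_{p+1},b_{p+2}]$. Summing over $p$ gives

$$
\mathbb P[\text{some iteration }k>s\text{ is not covered}]\le Cs^{-c}. \tag{4}
$$

In particular, almost surely all large iterations are covered.

### B. Histories of stored values

Let $v\in A_k$. A *history* of $(v,k)$ has a current vertex, initially $v$, and a current index, initially $\operatorname{st}_k(v)$. With current index $j$, it evolves as follows.

- It is *complete* as soon as $j=0$ or the current vertex lies in $G_j$.
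- Otherwise it hops from the current vertex $z$ to a vertex of $F_j(z)$ and pays $\kappa_j$.
- After $m_j$ hops with index $j$, if it is not complete, its current vertex $z$ must differ from $x_j$. The index then becomes $\operatorname{st}_{j-1}(z)$.

The hops with a common index form a *block*.

**Lemma VI.2.** *The value $W_k(v)$ is the least cost of a complete history of $(v,k)$. Whenever the current index of a history is at most $s$, the history has already paid at least $H(s,k)$.*

*Proof.* The sets $G_j$ are nonincreasing. Thus a vertex of $V_j\cap G_j$ entered with value zero and keeps it through iteration $j$.

Let $j=\operatorname{st}_k(v)$. If $j=0$, then $W_k(v)=0$. Otherwise $W_k(v)=(\mathcal T_j^{m_j}\hat W_j)(v)$, and expanding the $m_j$ minima gives the first block. Its terminal value is zero in $G_j$, infinite at $x_j$ if $x_j\notin G_j$, and equal to $W_{j-1}$ elsewhere. Induction on $k$ proves the first statement.

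For the second, let $(k_{i-1},k_i]$ be a sweep counted in $H(s,k)$. At every iteration from $k_i$ on, all active vertices have stamps greater than $k_{i-1}$. Hence the first index exceeds $k_{i-1}$, and so does the successor of any index greater than $k_i$. To reach an index at most $s\le k_{i-1}$, the history must therefore finish a full block with an index $j$ in this sweep. That block costs $m_j\kappa_j$. Sum over the sweeps. ∎

The next lemma turns a history into a path.

**Lemma VI.3.** *Inequality (2) holds for every realization.*

*Proof.* Suppose $T_k(x)<H(s,k)$. Take a vertex attaining $T_k(x)$ and a cheapest complete history of it. By Lemma VI.2 all its indices exceed $s$. The history thus starts within $d_k$ of $x$ and ends in $G_s$.

Interpolate linearly, spending time $\kappa_j$ on a hop of index $j$. Such a hop has the form $v'=v+\epsilon_jf(v,u)+e$ with $\|e\|\le\rho_j\le C\epsilon_j\delta_j$. Since $\kappa_j\ge(1-\omega_1)\epsilon_j$, its defect is at most

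$$
\frac{Md_j+\rho_j}{\kappa_j}+l(M\epsilon_j+\rho_j)\le C\delta_s .
$$

The segment stays within $d_j+M\epsilon_j+\rho_j\le C\delta_s$ of $K$. The resulting path has duration $T_k(x)$ and is admissible for $R_{C\delta_s}(x)$. ∎

Conversely, a path can be shadowed by a history. The one-step estimate is the one underlying the choice of $\rho_k$ in [2]. It combines across iterations because the tolerance only grows as the index decreases.

**Lemma VI.4.** *Let $0\le s<k$, and suppose iterations $s+1,\dots,k$ are covered. Let $y:[0,\tau]\to K$ be a path from $x$ to $G$ with defect at most $\gamma\omega_k$. Assume that $\tau<H(s,k)$ or $s=0$.*

*Start at time $t=0$ from a vertex of $V_{k-1}$ within $(1-\gamma)d_k$ of $x$. At each hop of index $j$, increase $t$ by $\epsilon_j$ and move to any vertex of $V_{j-1}$ within $(1-\gamma)d_j$ of $y(t)$. This produces a complete history with final time at most $\tau$. In particular,*

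$$
T_k(x)\le(1-\omega_k)\tau. \tag{5}
$$

*Proof.* Until the history is complete, we maintain $t\le\tau$ and $\|v-y(t)\|\le(1-\gamma)d_j$ for the current vertex $v$ and index $j$. A decrease of the index preserves these properties.

Suppose the history is not yet complete. It has paid at most $t\le\tau$, so $j>s$ by Lemma VI.2. When $s=0$, this follows from the definition of completeness instead. Thus iteration $j$ is covered.

The defect is at most $\gamma\omega_j$. During a time $\epsilon_j$, the path therefore moves by at most $M\epsilon_j+\gamma d_j$. If $\tau\le t+\epsilon_j$, then $v\in G_j$, a contradiction. Hence $t+\epsilon_j<\tau$, and a next vertex $v'$ as prescribed exists.

By (A3), the mean of $f(y(t),u(\cdot))$ over $[t,t+\epsilon_j]$ equals $f(y(t),\bar u)$ for some $\bar u\in\mathcal U$. Then

$$
\begin{aligned}
\|v'-v-\epsilon_jf(v,\bar u)\|
&\le2(1-\gamma)d_j+\gamma d_j+l\epsilon_j(M\epsilon_j+\gamma d_j)+l\epsilon_j(1-\gamma)d_j\\
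&\le\rho_j .
\end{aligned}
$$

Also $v'\in A_j\setminus\{x_j\}$, so the hop is allowed.

Each hop advances time by $\epsilon_j\ge\epsilon_k$, so the procedure terminates. Each costs $(1-\omega_j)\epsilon_j\le(1-\omega_k)\epsilon_j$, which gives (5). ∎

### C. Old values under the counter rule

Assumption V.2 holds in this subsection. By (A6), $P_k+1\le Ck^a$.

A vertex updated at iteration $j\ge1$ is next updated, if it is still active, at

$$
\nu(j)=\min\{k:k-P_k>j\}.
$$

The sequence $k-P_k$ increases by at most one per step, so

$$
\nu(j)=j+P_{\nu(j)}+1. \tag{6}
$$

Thus $\nu$ is injective and, being nondecreasing, strictly increasing. It follows that $k_1=1$ and $k_{i+1}=\nu(k_i)$ define sweeps, which we use from now on.

Say that a label $i\ge1$ is *due* at the iterations $i,\nu(i),\nu^2(i),\dots$. These are deterministic, and $x_i$ is updated only when $i$ is due.

**Lemma VI.5.** *There is $C_1$ such that at most $C_1k/(P_k+1)$ labels are due at any one iteration $j\le k$. Moreover, for $1\le s<k$,*

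$$
\sigma_k-\sigma_s\le C\big(H(s,k)+\lambda_s\big). \tag{7}
$$

*If $P_k+1=O(k\lambda_k)$, then (A8) holds.*

*Proof.* The labels due at $j$ form the backward orbit of $j$ under the injective map $\nu$. By (6), the weights $1/(P_i+1)$ sum to at least one over each interval $(j',\nu(j')]$. The number of these labels is therefore at most

$$
1+\sum_{i\le k}\frac1{P_i+1}\le1+\frac{C}{P_k+1}\sum_{i\le k}(k/i)^a\le\frac{C_1k}{P_k+1}.
$$

By (6), $k_i/k_{i-1}\to1$. Together with (A6), this shows that the weights sum to at most $C$ over any sweep. By (A7), a sweep therefore contributes to $\sigma$ at most $C$ times the minimum of $m_j\kappa_j$ over the preceding sweep.

Among the sweeps meeting $(s,k]$, all but the first two have their predecessor contained in $(s,k]$. The parts of the first two that lie in $(s,k]$ contribute at most $C\lambda_s$. This proves (7).

Finally, $P_k+1=O(k\lambda_k)$ gives $\sigma_k-\sigma_{\lceil qk\rceil}\ge c\log(1/q)-o(1)$. Since $\lambda_s$ is bounded, (7) yields (A8). ∎

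The following lemma is the key to the converse. The set of recently updated samples changes at each iteration, and under (A4) a union bound over all iterations is too costly. We use instead that the counter rule preserves the cyclic order of the samples.

**Lemma VI.6.** *There is $\eta>0$ such that, with probability one and for all large $k$, the set*

$$
\{v\in V_{k-1}:\operatorname{st}_{k-1}(v)\le k-\eta(P_k+1)\}
$$

*is a $(1-\gamma)d_k$-net of $K$.*

*Proof.* Put $L=\lceil5/\gamma\rceil$ and $\eta=1/(4C_1L)$. Fix a large $p$ and let $b=b_p$.

The intervals $Z_r=(\nu^r(b),\nu^{r+1}(b)]$, $r\ge0$, partition the iterations after $b$, and $\nu(Z_r)\subseteq Z_{r+1}$. For a label $i\le b$, the first due iteration $\phi(i)$ after $b$ lies in $Z_0$. Its only due iteration in $Z_r$ is then $\nu^r(\phi(i))$.

List the labels $1,\dots,b$ in nondecreasing order of $\phi$. Cut the list into $L$ consecutive groups of size $\lfloor b/L\rfloor$ or $\lceil b/L\rceil$. Deleting any four groups leaves at least $(1-\gamma)b$ labels. By Lemma VI.1, except with probability $\binom L4b^{-c}$, all the resulting sample sets are $(1-\gamma)d_k$-nets for all $k\le b_{p+2}$. By the Borel–Cantelli lemma, this holds almost surely for all large $p$.

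Now let $k\in(b_{p+1},b_{p+2}]$, so that $k\le2b$. Consider the window

$$
I=\{j:k-\eta(P_k+1)<j<k\}.
$$

Since $P_k=o(k)$, it lies after $b$. Call a label $i\le b$ *fresh* if it is due in $I$. By Lemma VI.5, at most $C_1\eta k\le b/(2L)$ labels are fresh.

The window contains no entire $Z_r$, since otherwise all $b$ labels would be fresh. Hence it meets at most two of these intervals. Because $\nu^r$ is increasing, the labels due in $I\cap Z_r$ are consecutive in our list. There are at most $b/(2L)$ of them, so they meet at most two groups.

All fresh labels thus lie in four groups. The samples in the other groups form a net and have the required stamps. ∎

Shadowing an optimal trajectory through these old vertices exposes the current estimate to the bias of earlier resolutions.

**Lemma VI.7.** *With probability one there is $s_0$ such that, whenever $s_0\le s<k$ and $T^*(x)<H(s_0,k)$,*

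$$
T^*(x)-T_k(x)\ge\omega_s\big[T^*(x)-C(\sigma_k-\sigma_s+\lambda_s)\big]. \tag{8}
$$

*If every iteration is covered, the condition $T^*(x)<H(s_0,k)$ can be replaced by $T^*(x)<\infty$.*

*Proof.* Choose $s_0$ so that the conclusion of Lemma VI.6 holds at all later iterations. By Lemma A.1 there is an optimal trajectory, of duration $\tau=T^*(x)$. Shadow it by Lemma VI.4, using $s_0$ as the lower index, or $0$ if every iteration is covered. At each hop of index $j>s_0$, choose the next vertex from the net of Lemma VI.6.

Let $j_1>\dots>j_N$ be the indices of the blocks with index greater than $s$. For $r<N$ we have $j_r-j_{r+1}\ge\eta(P_{j_r}+1)$. By (A6) and (A7),

$$
\sigma_{j_r}-\sigma_{j_{r+1}}\ge(j_r-j_{r+1})\frac{c\,\lambda_{j_r}}{P_{j_r}+1}\ge c\eta\lambda_{j_r}.
$$

Also $\lambda_{j_N}\le C\lambda_s$. These blocks therefore advance time by

$$
\tau_1\le\sum_{r\le N}\lambda_{j_r}\le C(\sigma_k-\sigma_s+\lambda_s).
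$$

Every later hop costs at most $1-\omega_s$ times its duration. Hence $T_k(x)\le\tau_1+(1-\omega_s)(\tau-\tau_1)$, which gives (8). ∎

### D. Proofs of the main results

*Proof of Theorem V.1.* Inequality (2) is Lemma VI.3. For (3), use (4) and apply Lemma VI.4 to paths whose durations approach $Q_{\gamma\omega_k}(x)$.

For (b), note that $H(s,k)\to\infty$ for every $s$. Almost surely, all iterations after some $s_0$ are covered. Then $T_k(x)\le T^*(x)$ whenever $T^*(x)<H(s_0,k)$, and consequently

$$
1-e^{-T_k}\le\Theta^*+e^{-H(s_0,k)}\quad\text{on }K. \tag{9}
$$

Let $z_k\to x$ in $K$. We have $R_r(z_k)\ge R_{r+\|z_k-x\|}(x)$. Thus (2) gives $\liminf_kT_k(z_k)\ge R_{2C\delta_s}(x)$ for every $s$. By Lemma A.1,

$$
\liminf_{k\to\infty}T_k(z_k)\ge T^*(x). \tag{10}
$$

The same holds along subsequences. Inequalities (9) and (10) give convergence at every $x$.

If convergence were not uniform on $D$, then by (9) there would be points $z_k\in D$ with $1-e^{-T_k(z_k)}\le\Theta^*(z_k)-\varepsilon$ along a subsequence, for some $\varepsilon>0$. A convergent further subsequence contradicts (10) and the continuity of $\Theta^*|_D$. ∎

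*Proof of Theorem V.2.* Part (a) follows from (7) and Theorem V.1.

Suppose $\sigma_\infty<\infty$. Since $\sum_k1/(P_k+1)=\infty$, we have $\liminf\lambda_k=0$. By (A7), $\lambda_k\to0$.

Take $s_0$ from Lemma VI.7 and put $t_0=H(s_0,\infty)>0$. Given $x$ with $0<T^*(x)<t_0$, choose $s\ge s_0$ such that $C(\sigma_\infty-\sigma_s+\lambda_s)\le T^*(x)/2$. Then (8) gives

$$
T_k(x)\le(1-\omega_s/2)\,T^*(x)\quad\text{for all large }k .
$$

If every iteration is covered, the same argument works with $t_0=\infty$. If $V_0$ is a $(1-\gamma)d_N$-net of $K$, the first $N$ iterations are covered. By (4), all iterations are then covered with probability at least $1-CN^{-c}$.

Finally, on a nontrivial problem $T^*$ takes arbitrarily small positive values along an optimal trajectory. The set of states in (b) is therefore nonempty. ∎

*Proof of Theorem V.3.* We work on the event that all large iterations are covered.

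(a) Fix $x$ with $0<T^*(x)<\infty$. By (5), $E_k\ge\omega_kT^*(x)$ for large $k$. Let $z$ be the point of an optimal trajectory from $x$ with $T^*(z)=\epsilon_k$. It lies within $M\epsilon_k$ of $G$. There is a vertex within $d_k$ of $z$, and this vertex lies in $G_k$. Thus $T_k(z)=0$ and $E_k\ge\epsilon_k$. Together these bounds give $E_k\ge c\delta_k$, and $\delta_k=\epsilon_k+d_k/\epsilon_k\ge2\sqrt{d_k}$.

(b) Cover $K$ by finitely many subsets of diameter at most $r_0$. By controllability, $T^*$ is either bounded or identically infinite on each. Its finite values therefore have a bound $\bar t$.

If $s$ is large and $H(s,k)>\bar t$, then $R_{C\delta_s}\le T_k\le T^*$ on $\{T^*<\infty\}$. Lemma A.3(a) gives

$$
E_k\le C\delta_s^\alpha\quad\text{whenever $s$ is large and }H(s,k)>\bar t. \tag{11}
$$

By (A8) we may take $s=\lceil qk\rceil$. By (A9), $\delta_s\le C\delta_k$.

(c) Choose $s=\lceil qk\rceil$ with $H(s,k)>T^*(x)$. The lower bound follows from (2), (A9) and Lemma A.3(b). The hypothesis $\epsilon_k^2=O(d_k)$ gives $\gamma\omega_k\ge c\delta_k$, so (3) yields the upper bound. ∎

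*Proof of Corollary V.1.* Assumption V.2 holds with any $a\in(1-\frac1{2n},1)$, and (A9) holds. The increments of $\sigma$ are comparable to $1/(k(\log k)^\beta)$.

The case $\beta>1$ follows from Theorem V.2. The case $\beta\le0$ follows from Lemma VI.5 and Theorem V.3. For $\beta=0$, Lemma VI.5 also gives $|S_k|\le|V_0|+C/\epsilon_k$, and summation gives the number of backups.

Let $0<\beta\le1$ and put $s=\lceil k\exp(-\zeta(\log k)^\beta)\rceil$. Here $\zeta>0$, and $\zeta<1$ if $\beta=1$. Then $s\to\infty$ and $\log(\delta_s/\delta_k)\sim\frac{\zeta}{2n}(\log k)^\beta$. Moreover,

$$
\sum_{s<j\le k}\frac1{j(\log j)^\beta}\longrightarrow
\begin{cases}\zeta,&\beta<1,\\ -\log(1-\zeta),&\beta=1.\end{cases}
$$

Choose $\zeta$ so that this limit is large. Then (7) and (11) give $E_k\le C\delta_s\to0$. Next choose $\zeta$ so that the limit is small. Then (8), at a fixed $x$ with $0<T^*(x)<\infty$, gives $E_k\ge c\,\omega_s\asymp\delta_s$. Taking logarithms proves the remaining case. ∎

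## VII. Examples and Discussion

We apply the results to the three kinds of robots considered in [1]. Throughout, the problem is nontrivial, $G\subseteq K$, and Assumption V.3 holds. Explicit powers of $\log k/k$ refer to the parameters of Corollary V.1 with $\beta=0$. For cars, the proofs apply unchanged on the flat cylinder $\mathbb R^2\times\mathbb S^1$, since they use only translations and the geometry of small balls.

### A. Point mass

Call a robot *fully actuated* if $f(x,\mathcal U)$ contains a fixed ball about the origin for all $x\in K$. In a Lipschitz domain such a robot is $1$-controllable by Lemma A.4(a). Theorem V.3 gives

$$
E_k\asymp\delta_k\asymp(\log k/k)^{1/(2n)}.
$$

By Theorem V.3(a) and (A4), no choice of resolutions allowed there gives a better order. For a planar point mass, the error is of order $(\log k/k)^{1/4}$ after $O(k^{5/4})$ backups.

### B. Simple car and other step-two robots

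Call a robot *driftless of step two* if $f(x,u)=\sum_iu_ig_i(x)$, where $\mathcal U$ is convex with $0$ in its interior, and the smooth fields $g_i$ and their brackets $[g_i,g_j]$ span $\mathbb R^n$ at each point of $K$. The simple car is an example. Let $K$ be a *$C^2$ domain*, meaning that $K=\{h\ge0\}$ with $h\in C^2$ and $\nabla h\ne0$ on $\{h=0\}$. Lemma A.4(b) and Theorem V.3 give, almost surely for large $k$,

$$
E_k\le C\sqrt{\delta_k}=O\big((\log k/k)^{1/(4n)}\big).
$$

No admissible velocity is required to point into $K$ at the boundary. Such a requirement would fail for a car parallel to a wall.

The bound is attained within this class. Take $K=3\mathcal B\subset\mathbb R^4$ and $G=\{0\}$, with dynamics given near $K$ by

$$
\dot z=(u_1,\ u_2,\ z_1u_2,\ u_3),\qquad |u_1|+|u_2|+|u_3|\le1 .
$$

Along a trajectory from $(0,0,w,z_4)$ to $0$, with $w\ge0$, put $\ell=\int(|u_1|+|u_2|)$. Then $|z_1|\le\ell$, so $w\le\ell^2$. Hence $T^*(0,0,w,z_4)\ge\sqrt w+|z_4|$. All these times are finite, since $K$ is connected and the robot is $\frac12$-controllable.

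A straight path gives $Q_w(0,0,w,1)\le1$. With $w=\gamma\omega_k$, inequality (3) yields $E_k\ge\sqrt{\gamma\omega_k}$. Also $T_k(0,0,M\epsilon_k,0)=0$, so $E_k\ge\sqrt{M\epsilon_k}$. Therefore $E_k\asymp\sqrt{\delta_k}$ almost surely.

### C. Dubins car and other robots without local controllability

Theorems V.1, V.2 and V.3(a),(c) apply to the Dubins car under their stated hypotheses. We prove no explicit upper rate for it.

Assumption IV.1 alone cannot give any rate. Take $K=[-2,2]^2$, $f\equiv(1,0)$, and

$$
G=\{(1-t,z):0\le t\le1,\ \psi(t)\le z\le1\},
$$

where $\psi$ is an increasing homeomorphism of $[0,1]$. Then $T^*(0)=1$, while a vertical wind gives $Q_w(0)\le1-\psi^{-1}(w/2)$ for small $w$. By (3), the error at the origin is eventually at least $\psi^{-1}(\gamma\omega_k/2)$. This can tend to zero arbitrarily slowly.

## VIII. Conclusions and Future Work

For the counter rule with regular parameters, one series decides whether iPolicy converges at every state, and it is the same series for every nontrivial problem. For fully actuated robots in Lipschitz domains, depth one and staleness of order $k\epsilon_k$ already give the best order that the discretization allows.

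Three limitations remain. The necessity result concerns the counter rule, and a schedule that orders updates by value may need fewer backups. Our work bounds count backups and exclude the cost of each neighbor search. Finally, like the main theorem of [1], our results concern value estimates. The safety and performance of a controller extracted from a stale table need a separate analysis.

## Appendix

This appendix collects the continuous-time facts used above. We use Filippov's selection lemma [18]: an absolutely continuous curve with $\dot y\in f(y,\mathcal U)$ almost everywhere is generated by a measurable control. The first result is a standard compactness statement.

**Lemma A.1.** *For $x\in K$, $R_r(x)\uparrow T^*(x)$ as $r\downarrow0$. If $T^*(x)<\infty$, an optimal trajectory exists.*

*Proof.* Let $\tau=\lim_{r\downarrow0}R_r(x)\le T^*(x)$. We may assume $\tau<\infty$. Take paths $y_i$ admissible for $R_{r_i}(x)$, with $r_i\to0$ and durations tending to $\tau$, and extend them by constants. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to an $M$-Lipschitz curve $y:[0,\tau]\to K$ from $x$ to $G$.

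For $0\le t<t+e<\tau$, convexity of $f(y(t),\mathcal U)$ gives

$$
\frac{y_i(t+e)-y_i(t)}e\in f(y(t),\mathcal U)+(lMe+o(1))\mathcal B\qquad(i\to\infty).
$$

Letting $i\to\infty$ and then $e\to0$ shows that $\dot y\in f(y,\mathcal U)$ almost everywhere. Thus $y$ is a trajectory and $T^*(x)\le\tau$. ∎

The next lemma provides a field that pushes points into $K$. It need not be an admissible velocity.

**Lemma A.2.** *If $K$ is a Lipschitz domain, there is a bounded Lipschitz field $\xi$ such that, for all small $r>0$,*

$$
z+r\xi(z)+r\mathcal B\subseteq K\quad\text{for all }z\in K+r\mathcal B. \tag{12}
$$

*Proof.* By the epigraph property and compactness, there are a finite open cover $\{O_i\}$ of $K$, vectors $e_i$, and $c_0>0$ such that $z+te_i+c_0t\mathcal B\subseteq K$ for all $z\in K\cap O_i$ and all small $t\ge0$. Choose nonnegative Lipschitz functions $\chi_i$, compactly supported in $O_i$, with sum one on $K$. Put $\xi_0=\sum_i\chi_ie_i$.

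For $z\in K$ and $e\in\mathcal B$, perform the displacement $t(\xi_0(z)+c_0e)$ as the successive displacements $t\chi_i(z)(e_i+c_0e)$. For small $t$, each of them ends in $K$. Hence $z+t\xi_0(z)+c_0t\mathcal B\subseteq K$.

Set $\xi=3\xi_0/c_0$. If $z'\in K$ and $\|z-z'\|\le r$, then for small $r$ the left side of (12) lies in $z'+r\xi(z')+3r\mathcal B\subseteq K$. ∎

**Lemma A.3.** *Let $K$ be a Lipschitz domain.*

*(a) If $G\subseteq K$ and the robot is $\alpha$-controllable in $K$, then $T^*\le R_r+C(1+R_r)r^\alpha$ on $K$ for all small $r$.*

*(b) If $G\subseteq\operatorname{int}K$ and $x\in\operatorname{int}K\setminus G$, then $Q_{Cr}(x)\le R_r(x)$ for all small $r$, with $C$ depending on $x$.*

*Proof.* Let $y$ be admissible for $R_r(x)$, with duration $\tau$ and control $u$. Put $z=y+r\xi(y)$. By (12), $z(t)+r\mathcal B\subseteq K$ for all $t$. With the same control, $z$ has defect at most $C_2r$ for a constant $C_2$. Its endpoints lie within $Cr$ of $x$ and of some $g\in G$.

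(a) Fix $\tau_0>0$ with $C_2\tau_0e^{l\tau_0}\le1$. Split $[0,\tau]$ into at most $1+\tau/\tau_0$ intervals of length at most $\tau_0$. On each interval, run the trajectory with control $u$ that starts on $z$. By Gronwall's inequality it stays within $r$ of $z$, and hence in $K$.

Use controllability to join $x$ to the first piece, each piece to the next, and the last piece to $g$. There are at most $2+\tau/\tau_0$ connections, each of duration $O(r^\alpha)$. Take the infimum over $y$.

(b) Fix $\tau_0>0$ such that $3(M+1)\tau_0$ is smaller than both $\operatorname{dist}(x,G)$ and $\operatorname{dist}(\{x\}\cup G,\partial K)$. For small $r$, the speed of $z$ is at most $M+1$ and $\tau\ge2\tau_0$.

On $[0,\tau_0]$, add $(1-t/\tau_0)(x-z(0))$ to $z$. On $[\tau-\tau_0,\tau]$, add the corresponding linear correction that ends at $g$. The modified parts stay within $(M+1)\tau_0+O(r)$ of $x$ or $g$, so they lie in $K$. The new path runs from $x$ to $G$ in time $\tau$ and has defect $O(r)$. ∎

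For the last lemma we use a consequence of the ball–box theorem [19]. If smooth fields and their first brackets span $\mathbb R^n$ on a compact set, there is $L_0$ with the following property. Any two sufficiently close points $p,p'$ near that set are joined, ignoring obstacles and with $\|u\|\le1$, in time at most $L_0\|p-p'\|^{1/2}$.

**Lemma A.4.** *(a) A fully actuated robot is $1$-controllable in a Lipschitz domain. (b) A driftless step-two robot is $\frac12$-controllable in a $C^2$ domain.*

*Proof.* Let $x,x'\in K$ be at a small distance $r$. Consider the curve made of three arcs:

1. the segment from $x$ to $x+r\xi(x)$;
2. the image of the segment $[x,x']$ under $z\mapsto z+r\xi(z)$;
3. the segment from $x'+r\xi(x')$ to $x'$.

By (12) this curve lies in $K$, and its length is $O(r)$. A fully actuated robot can follow it at a fixed speed, which proves (a).

For (b), rescale the controls so that $\mathcal U$ contains the unit ball. We use only controls in this ball, so all trajectories below are reversible.

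**Claim A.1.** *There is $c_1>0$ such that any $p\in K$ and $p'$ with $\|p-p'\|\le c_1h(p)$ are joined in $K$ in time at most $C\|p-p'\|^{1/2}$.*

*Proof of the claim.* Put $e=\|p-p'\|^{1/2}$, which is small if $c_1$ is small. Let $\zeta=(\nabla h(p)\cdot g_i(p))_i$, and choose a unit vector $\bar u$ with $\zeta\cdot\bar u=\|\zeta\|$. Let $\Phi$ be the flow of the constant control $\bar u$ for time $\tau_1=2L_0e$.

For small $e$ we have $\|\Phi(p)-\Phi(p')\|\le4e^2$. These two points are therefore joined in time at most $\tau_1$. Follow the three legs

$$
p\to\Phi(p)\to\Phi(p')\to p' .
$$

The whole trajectory stays within $O(e)$ of $p$, so $\frac{d}{dt}h=\zeta\cdot u+O(e)$ along it.

The integral of $\zeta\cdot u$ grows to $\|\zeta\|\tau_1$ on the first leg and loses at most this much on the second. Hence $h\ge h(p)-Ce^2$ on both. The third leg reverses the flow of $\bar u$ from $p'$, so on it $h\ge h(p')-Ce^2\ge h(p)-C'e^2$. For small $c_1$, all three legs lie in $K$. This proves the claim.

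Since $\nabla h\ne0$ on $\partial K$, we have $h\ge c\operatorname{dist}(\cdot,\partial K)$ on $K$. By (12), $h\ge cr$ on the second arc. Its endpoints are thus joined by a bounded number of applications of the claim, in time $O(\sqrt r)$.

On the first arc, (12) gives $h(x+t\xi(x))\ge ct$. Take $t_i=r(1-c_2)^i$ with $c_2>0$ small. The claim joins the consecutive points $x+t_i\xi(x)$ in time $O(\sqrt{t_i})$. These times sum to $O(\sqrt r)$ and the points converge to $x$. The concatenation is therefore a trajectory in $K$ between $x+r\xi(x)$ and $x$. The third arc is treated in the same way, which proves (b). ∎
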